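# When Is a Distribution a Better Covariate Than a Point? Sharp Minimax Rates for Linear Scalar-on-Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript concerns linear scalar-on-distribution regression, in which a subject's mean outcome is the average of an unknown function over a subject-specific distribution. Ordinary nonparametric regression is the case of point masses. It is the natural benchmark, since averaging can only reduce the Kullback–Leibler divergence between two regression functions. We ask whether distribution-valued covariates can nevertheless beat points. For bounded convex classes and $L_2$ loss they cannot. For Besov classes containing unbounded functions they can, by a power of the sample size, at the same noise level. We find the best rate over all laws of the covariate distribution, including its logarithmic factor, and attain it with a mixture of Dirichlet processes. We also find the exact rates for Dirichlet and Pitman–Yor covariates. The Dirichlet process gains only a logarithm, whereas the Pitman–Yor discount enters the exponent. Consequently, two strongly separating processes with identical Kullback–Leibler divergences can have different minimax exponents. The rates hold when each of $n$ distributions is observed through $n^2$ repeated measures.

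## 1 Introduction

In *linear scalar-on-distribution regression*, the outcome of subject $i$ has mean $\int f_0\,dZ_i$, where $Z_i$ is a probability distribution and $f_0$ is unknown. For example, $f_0$ may be the concentration of a pollutant over a region, $Z_i$ the distribution of a subject's location, and the outcome a reading of average exposure.

Tang et al. [1] estimate $f_0$ with a Gaussian process prior. They call the law of the $Z_i$ *strongly separating* if averaging over $Z_i$ loses at most a constant factor in the $L_2$ norm, and show that the Dirichlet process has this property. For Hölder–Sobolev functions of smoothness $\beta$ on $[0,1]^d$, they then obtain the squared error $n^{-2\beta/(2\beta+d)}$ of regression on points. So a distribution can be as good a covariate as a point.

In this paper, we ask whether it can be a better one, and by how much. Jensen's inequality suggests that it cannot: any two regression functions are at least as far apart in Kullback–Leibler (KL) divergence under point covariates as under distribution-valued ones. However, a large divergence may come from an event too rare to be observed. A tall, narrow peak of $f_0$ can fall between all $n$ design points. A subject who spends a small fraction of time at each of many places is more likely to visit the peak, and a tall peak remains visible after dilution.

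A central contribution is the exact size of this advantage over Besov classes. Consider $B^2_{1,\infty}([0,1]^3)$, which contains the potentials $|x-z|^{-1}$ of point sources. Our results give the following minimax squared $L_2$ risks on a ball of this space.

| Law of the covariate distribution | Minimax risk, up to constants |
|---|---|
| Point masses | $n^{-1/3}$ |
| Dirichlet process | $(n\log n)^{-1/3}$ |
| Pitman–Yor process, discount $1/2$ | $n^{-2/5}(\log n)^{1/10}$ |
| Best possible | $n^{-1/2}(\log n)^{1/4}$ |

The lower bound in the last row covers all probability measures, discrete or continuous. To our knowledge, this is the first determination of the best rate that distribution-valued covariates allow over such classes.

## 2 Method

### 2.1 Review of the model

Write $Zf=\int f\,dZ$. The generative model of [1] is

$$
y_i=Z_if_0+\varepsilon_i,\qquad Z_i\overset{\rm iid}\sim\mathcal Z,\qquad x_{i1},\dots,x_{im}\mid Z_i\overset{\rm iid}\sim Z_i,\qquad i=1,\dots,n. \tag{2.1}
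$$

The errors are i.i.d. $N(0,\sigma^2)$, independent of all covariates, and $\sigma>0$ is fixed. We observe the outcomes and the repeated measures. We write $m=\infty$ when the $Z_i$ themselves are observed.

As in [1], the mean measure of the distributional process $\mathcal Z$ is uniform on $[0,1]^d$. All processes that we compare therefore have the same population distribution of the covariate. Moreover $\mathbb E(Zf)^2\le\|f\|_2^2$, with equality for the *Dirac process*, under which $Z$ is a point mass at a uniform location.

### 2.2 Species sampling covariates

We call $\mathcal Z$ a *species sampling process* if $Z$ puts random masses $w_1\ge w_2\ge\dots\ge0$, summing to one, at i.i.d. uniform points $U_1,U_2,\dots$ independent of the masses. The relevant summary is the expected value of Karlin's counting function [2],

$$
H(t)=\mathbb E\,\#\{k:w_k\ge1/t\}\le t. \tag{2.2}
$$

The $n$ subjects supply about $nH(t)$ locations at which $f_0$ is diluted by a factor of at most $t$. Our estimator trades the number of locations against dilution at each spatial scale.

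### 2.3 Multiscale estimation from atoms

Suppose first that the $Z_i$ are observed, and order atoms of equal mass at random. Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $N_j=2^{jd}$ dyadic cubes.

Half of the subjects give a pilot estimate $\tilde f$. The others form disjoint blocks, with $M_j$ blocks of $n_j$ subjects for each level $j_0\le j\le j_1$. Levels are either *coarse* or *fine*. At a fine level, an atom $U_k$ is *eligible* if $w_k\ge1/t_j$. At a coarse level we also require $k=1$.

To estimate $f_0(x)$, let $Q\in\mathcal D_j$ be the cube containing $x$.

1. A subject *hits* $Q$ if it has an eligible atom in $Q$. If $U_k$ is the first such atom, the subject contributes the location and pseudo-response
$$
X=U_k,\qquad V=\tilde f(U_k)+(y-Z\tilde f)/w_k. \tag{2.3}
$$
2. Each block fits a polynomial of degree at most $\lfloor\beta\rfloor$ to its first $h_j$ hits by least squares, and reports the fitted value at $x$. The block is instead *silent* if it has fewer than $h_j$ hits, or if its empirical Gram matrix has an eigenvalue below $1/2$. This matrix is formed in a basis orthonormal for the uniform law on $Q$.
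3. Level $j$ is *silent* if more than half of its blocks are, and then $I_j(x)=\mathbb R$. Otherwise $I_j(x)$ is the closed interval of half-width $\tau_j$ around the median report.
4. Starting from $0$, project successively onto $I_{j_0}(x),\dots,I_{j_1}(x)$ and finally onto $[-A,A]$. The result is $\hat f(x)$.

The pilot and tuning parameters are specified in Section S2.3. When only repeated measures are available, we follow [1] and replace $Z_i$ by the empirical distribution $\widehat Z_i$.

## 3 Theory

### 3.1 Notations and Assumptions

Let $\mathcal F$ be a ball of fixed radius, centred at zero, in the Besov space $B^\beta_{p,\infty}([0,1]^d)$; see Section S2.1. We measure error in $L_q$ and assume

$$
1\le p<q,\qquad 2\le q<\infty,\qquad d\Big(\frac1p-\frac1q\Big)<\beta<\frac dp. \tag{3.1}
$$

Thus $\mathcal F$ is compact in $L_q$ but contains unbounded functions. Put

$$
b=\frac\beta d,\qquad\gamma=\frac1p-b,\qquad\delta=\frac1q-\gamma.
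$$

Then $0<b<1$ and $0<\gamma,\delta<1/2$. On a cube of volume $1/N$, the class allows a peak of height of order $N^\gamma$, whose $L_q$ norm is of order $N^{-\delta}$. The minimax risk is

$$
R_{n,m}(\mathcal Z)=\inf_{\hat f}\sup_{f_0\in\mathcal F}\mathbb E\|\hat f-f_0\|_q^2.
$$

Estimators may be randomized and may depend on $\mathcal Z$, $\mathcal F$ and $\sigma$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all large $n$, with constants independent of $n$ and $m$.

Following [1], $\mathcal Z$ *strongly separates* $L_2$ if $\|f\|_2^2\le C\,\mathbb E(Zf)^2$ for all $f\in L_2$. Let $\mathrm{PY}(\theta,\alpha)$ be the Pitman–Yor process [3] with uniform base measure, discount $\theta\in[0,1)$ and concentration $\alpha>-\theta$. The Dirichlet process is $\mathrm{DP}(\alpha)=\mathrm{PY}(0,\alpha)$.

**Lemma 1.** *For a species sampling process, let $\chi=\mathbb E\sum_kw_k^2>0$. Then*

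$$
\mathbb E(Zf)^2=\chi\|f\|_2^2+(1-\chi)\Big(\int f\Big)^2,
$$

*so the process strongly separates $L_2$. For $\mathrm{PY}(\theta,\alpha)$ we have $\chi=(1-\theta)/(1+\alpha)$. As $t\to\infty$, its counting function satisfies $H(t)\asymp t^\theta$ if $\theta>0$, and $H(t)\asymp\log t$ if $\theta=0$.*

Proofs are given in Section 4 and the Supplementary Materials.

### 3.2 Bounded classes

For bounded classes, the conclusion suggested by Jensen's inequality is correct. This follows readily from the local entropy characterization of Prasadan and Neykov [4].

**Proposition 1.** *Let $q=2$, and replace $\mathcal F$ by any uniformly bounded, convex, compact subset of $L_2$. Then $R_{n,m}(\mathcal Z)\gtrsim R_{n,\infty}(\mathrm{Dirac})$, uniformly over all $\mathcal Z$.*

In particular, no process improves on points over the Hölder–Sobolev balls of [1], or in $L_2$ over Besov balls with $\beta>d/p$.

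### 3.3 Fixed process

We return to the classes (3.1).

**Theorem 1.** *Let $\mathcal Z$ be a species sampling process with $H(t)\asymp t^\theta(\log t)^\lambda$ as $t\to\infty$, where $0\le\theta<1$ and $\lambda\in\mathbb R$. For $n^2\le m\le\infty$,*

$$
R_{n,m}(\mathcal Z)\asymp n^{-\frac{2\beta}{2\beta+d}}+\big\{n(\log n)^{\lambda-\theta/2}\big\}^{-\frac{2\delta}{1-\theta\gamma}}. \tag{3.2}
$$

*The upper bound also holds for $\theta=1$.*

The second term is $n^{-2\delta}$ for the Dirac process and $(n\log n)^{-2\delta}$ for every Dirichlet process. Suppose that

$$
\delta<\frac{\beta}{2\beta+d}. \tag{3.3}
$$

Then the Dirichlet process beats points by a power of $\log n$, and every Pitman–Yor process with positive discount beats them by a power of $n$. Each class in (3.1) satisfies (3.3) when $q$ is close enough to $1/\gamma$. For $p=1$ and $q=2$, the range is $1/2<\beta/d<(1+\sqrt5)/4$.

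The theorem also shows that strong separability does not determine the rate. Both $\mathrm{DP}(1)$ and $\mathrm{PY}(1/2,0)$ have $\chi=1/2$. When the $Z_i$ are observed, they give exactly the same KL divergence between every pair of regression functions. Under (3.3), their minimax exponents differ.

### 3.4 Optimal process

**Theorem 2.** *For $n^2\le m\le\infty$,*

$$
\inf_{\mathcal Z}R_{n,m}(\mathcal Z)\asymp n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{2\delta}{1-\gamma}}, \tag{3.4}
$$

*where the infimum is over all processes with uniform mean measure. The rate is attained by a mixture of Dirichlet processes that depends on $n$ and strongly separates $L_2$ with constant $4$. The lower bound also holds for arbitrary fixed, known probability measures $Z_1,\dots,Z_n$.*

Together, the theorems show that within (3.1), distribution-valued covariates can improve the rate **if and only if (3.3) holds**.

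One fixed process attains the optimal exponent for all these classes. With probability $1/\{(l+1)(l+2)\}$, $l\ge0$, let $Z$ be uniform on $2^l$ independent uniform points. Then $H(t)\asymp t/\log^2t$, and Theorem 1 gives (3.4) up to a power of $\log n$.

### 3.5 Gaussian process estimators

The gain requires a nonlinear method. With fixed hyperparameters, the posterior mean of [1] is linear in the outcomes, and a classical argument [5] applies.

**Proposition 2.** *Let $q=2$. For every $\mathcal Z$ and $m$, any estimator that is affine in $(y_1,\dots,y_n)$ given the covariates has maximal risk $\gtrsim n^{-2\delta/(1+2\delta)}$ over $\mathcal F$.*

Since $\delta<b$, this is polynomially slower than even the Dirac rate.

### 3.6 Related theoretical work

Much of the theory of distribution regression bounds what is lost by observing samples in place of the $Z_i$ [6, 7, 8]. Xie and Ogden [9] study the resulting attenuation. Tang et al. [1] recover the rate for points with $m$ of order $n^{2+d/\beta+4\beta/(2\beta+d)}$. Our comparison is between different laws of the $Z_i$, and is already of interest when they are observed.

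For point covariates, Baraud [10] obtains the classical $L_2$ rate over Besov balls above a smoothness threshold, and Birgé [11] examines the difficulties of $L_2$ loss under random design. We regard the Dirac case of Theorem 1 as a baseline. DeVore et al. [12] treat $\beta>d/p$, where a term $n^{-2\delta}$ matters as the noise vanishes. Unbounded classes also affect density estimation [13, 14], where a peak of integral $1/n$ can go unseen. Up to the logarithm, this is the critical scale in Theorem 2.

Without noise, general linear measurements are known to beat point values on Besov classes; see Siegel [15] and the references there. Here the noise is fixed, and each measurement is positive with unit mass. Raginsky et al. [16] study a related constraint in Poisson compressed sensing. Pooling to find rare large signals goes back to group testing [17], and medians over independent pools are standard in sketching [18]. Our combination of scales is a variant of the interval methods of [19, 20].

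## 4 Proof outline

Both bounds use a critical number of cubes $N_*$ and the dilution factor

$$
t_*=N_*^\gamma/\sqrt{\log n}. \tag{4.1}
$$

After dilution by $t_*$, a peak of height $N_*^\gamma$ is comparable to the largest of the $n$ errors.

### 4.1 Undetectable peaks

For a cube $Q$, put $S_Q=\sum_iZ_i(Q)$. Call $Q$ *heavy* if $S_Q>1/t_*$.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be observed probability measures, fixed or random, independent of the errors and with a law not depending on $f_0$.*

*(a) The minimax risk is $\gtrsim n^{-2b/(2b+1)}$.*

*(b) Suppose that $N_*\ge\sqrt n$ and that, for every $j$, the expected number of heavy cubes in $\mathcal D_j$ is at most $KN_*$, for a constant $K\ge1$. Then the minimax risk is $\gtrsim N_*^{-2\delta}$.*

### 4.2 Recovering the remaining peaks

**Lemma 3.** *Let $\theta\in[0,1]$, $\nu=1/(1-\theta\gamma)$ and $N_*=n^{\nu+o(1)}$. Let $\mathcal Z$ be a species sampling process, possibly depending on $n$. Suppose there are constants $\underline t\ge1$, $c_0>0$ and, for each $\theta'>\theta$, $c(\theta')>0$, such that for large $n$*

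$$
H(\underline t)\ge c_0,\qquad H(t)\ge c(\theta')\,\frac{N_*}{n}\Big(\frac t{t_*}\Big)^{\theta'}\quad\text{for }\underline t\le t\le t_*. \tag{4.2}
$$

*Then $R_{n,m}(\mathcal Z)\lesssim n^{-2b/(2b+1)}+N_*^{-2\delta}$ for $n^2\le m\le\infty$.*

The difficulty is to avoid extra logarithms. At the finest level a cube receives only a bounded number of hits on average, so a union bound over cubes is unavailable. We use two facts instead. A shortage of hits is observable, so a level can remain silent. An incorrect interval is corrected, to within the next width, by the next projection.

### 4.3 Deducing the theorems

*Proof of Theorem 1.* Take $N_*=\{n(\log n)^{\lambda-\theta/2}\}^{1/(1-\theta\gamma)}$. Since $\log t_*\asymp\log n$, we have $nH(t_*)\asymp N_*$. For $\theta'>\theta$, the assumed form of $H$ gives $H(t')\le C(t'/t)^{\theta'}H(t)$ for all $t'\ge t\ge\underline t$, with $\underline t$ a large constant. This yields (4.2), and hence the upper bound.

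If $\theta<1$, choose $\theta'\in(\theta,1)$. By subadditivity, the number of heavy cubes is at most $\sum_{i,k}\min(1,t_*w_{ik})$, where $w_{ik}$ are the masses of $Z_i$. Its expectation is at most

$$
n\int_0^1H(t_*/v)\,dv\le CnH(t_*)\int_0^1v^{-\theta'}dv\lesssim N_*.
$$

Lemma 2 gives the lower bound for $m=\infty$. This suffices, because repeated measures can be simulated from the $Z_i$. ∎

*Proof of Theorem 2.* Take $N_*=(n/\sqrt{\log n})^{1/(1-\gamma)}$, so that $nt_*=N_*$. For any probability measures, $\sum_QS_Q=n$. There are thus at most $N_*$ heavy cubes, and Lemma 2 gives the lower bound. Section S1 constructs a mixture satisfying (4.2) with $\theta=1$, and Lemma 3 gives the upper bound. ∎

## 5 Discussion

Averaging a regression function over a distribution weakens each observation but widens its coverage. For bounded convex classes and $L_2$ loss, the wider coverage does not improve the rate. For classes with tall peaks it can, and (3.4) is the limit of the improvement. For the processes in Theorem 1, the gain is governed by the number of small atoms, which strong separability does not measure.

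Our estimator uses the parameters of the class and the process. It is designed to establish rates, and we make no claim about its performance in small samples. The condition $m\ge n^2$ is sufficient and has not been optimized. Adaptation, and priors whose posteriors attain these rates, remain to be studied.

# Supplementary Materials

## S1 Examples of distributional processes

*Proof of Lemma 1.* Expand $(\sum_kw_kf(U_k))^2$ and use independence to get the identity. A size-biased pick $W$ from the Pitman–Yor masses has law $\mathrm{Beta}(1-\theta,\alpha+\theta)$ [3]. Hence $\chi=\mathbb EW=(1-\theta)/(1+\alpha)$, and

$$
H(t)=\mathbb E\big[W^{-1}1\{W\ge1/t\}\big]=\frac1{B(1-\theta,\alpha+\theta)}\int_{1/t}^1w^{-1-\theta}(1-w)^{\alpha+\theta-1}dw,
$$

which has the stated order. ∎

**The optimal mixture.** Let $t_*=N_*/n$ be as in the proof of Theorem 2. Draw $Z$ from $\mathrm{DP}(\alpha)$, where

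- $\alpha=1$ with probability $1/2$;
- $\alpha=\alpha_l:=\max(1,2^{-l-1}t_*)$ with probability $1/\{2(l+1)(l+2)\}$, for $l\ge0$.

The first component gives $\chi\ge1/4$. For $\alpha\ge1$, the counting function of $\mathrm{DP}(\alpha)$ at $2\alpha$ is at least

$$
\int_{1/(2\alpha)}^{1/\alpha}\alpha w^{-1}(1-w)^{\alpha-1}dw\ge\frac{\alpha}{2e}.
$$

So the mixture has $H(4)\ge1/(4e)$. For $4\le t\le t_*$, choose $l\ge0$ with $2^{-l}t_*\le t<2^{1-l}t_*$. Then $t/4<\alpha_l\le t/2$, and for every $\theta'>1$,

$$
H(t)\ge\frac{t}{16e(l+1)(l+2)}\ge c(\theta')\,t_*(t/t_*)^{\theta'}.
$$

This is (4.2) with $\underline t=4$.

## S2 Proofs

### S2.1 Definitions

Let $r=\lfloor\beta\rfloor+1$. The norm of $B^\beta_{p,\infty}$ is $\|f\|_p+\sup_{t>0}t^{-\beta}\omega_r(f,t)_p$, where $\omega_r$ is the $r$th modulus of smoothness.

Every $f_0\in\mathcal F$ has approximants $P_j$, polynomial of degree less than $r$ on each cube of $\mathcal D_j$, such that

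$$
\|f_0-P_j\|_p\le CN_j^{-b},\qquad\|f_0-P_j\|_q\le CN_j^{-\delta},\qquad\|P_j\|_\infty\le CN_j^\gamma. \tag{S1}
$$

The first bound is the standard piecewise polynomial characterization [12, Section 2.3]. Equivalence of norms on polynomials then gives $\|P_{j+1}-P_j\|_v\le CN_j^{\gamma-1/v}$ for $p\le v\le\infty$. Summing geometric series gives the other two bounds. In particular, $C_{\mathcal F}:=\sup_{f\in\mathcal F}\|f\|_q<\infty$.

Fix a nonzero smooth $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. Let $\psi_Q$ be its copy on $Q\in\mathcal D_j$, of the same height. For $f=\sum_Qa_Q\psi_Q$, disjointness of the supports gives $\omega_r(f,t)_p\le C\min\{1,(2^jt)^r\}\|f\|_p$. Its Besov norm is therefore at most $CN_j^b\|f\|_p$. Hence, for all sufficiently small $c_1>0$,

$$
c_1N_j^{-b}\sum_Q\pm\psi_Q\in\mathcal F,\qquad\pm c_1N_j^\gamma\psi_Q\in\mathcal F. \tag{S2}
$$

### S2.2 Lower bounds

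*Proof of Lemma 2.* We use priors that do not depend on the $Z_i$, and bound the Bayes risk conditionally on the $Z_i$.

(a) Take a partition with $N\asymp n^{1/(2b+1)}$ cubes. Let $f_0=a\sum_Q\pm\psi_Q$, with independent uniform signs and $a=c_1N^{-b}$. At least half of the cubes have $S_Q\le2n/N$. Changing the sign on such a cube gives KL divergence

$$
\frac{2a^2}{\sigma^2}\sum_i(Z_i\psi_Q)^2\le\frac{2a^2S_Q}{\sigma^2}\le\frac12
$$

for small $c_1$. By Pinsker's inequality, any guess of this sign is wrong with probability at least $1/4$. Guess the sign for which $\pm a\psi_Q$ is nearer to $\hat f$ in $L_2(Q)$. A wrong guess forces squared error at least $a^2\|\psi\|_2^2/N$ on $Q$. Summing over these cubes and using $\|\cdot\|_q\ge\|\cdot\|_2$ proves (a).

(b) Take a partition with $4KN_*\le N\le2^{d+2}KN_*$ cubes. Let $f_0=a\psi_Q$, with $Q$ uniform and $a=c_1N_*^\gamma$. By Markov's inequality, with probability at least $1/2$ at least $N/2$ cubes are not heavy. Fix such a design. For a cube that is not heavy, the KL divergence from the model $f_0=0$ is at most

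$$
\frac{a^2S_Q^2}{2\sigma^2}\le\frac{a^2}{2\sigma^2t_*^2}=\frac{c_1^2\log n}{2\sigma^2}.
$$

Also $\log(N/2)\ge\frac12\log n$. Take $c_1$ small and condition on $Q$ not being heavy, an event of probability at least $1/2$. By Fano's inequality, every guess of $Q$ is then wrong with probability at least $1/2$. The hypotheses are at mutual $L_q$ distance $a(2/N)^{1/q}\|\psi\|_q\asymp N_*^{-\delta}$, which proves (b). ∎

### S2.3 Upper bound

*Proof of Lemma 3.* Throughout, $n$ is large and all bounds are uniform over $f_0\in\mathcal F$. Steps 1–5 treat $m=\infty$.

**Step 1: The pilot.** At most $\underline t$ atoms have mass at least $1/\underline t$, so

$$
\mathbb P(w_1\ge1/\underline t)\ge c_0/\underline t,\qquad\mathbb Ew_1\ge c_0/\underline t^2. \tag{S3}
$$

Take a dyadic partition with about $\sqrt n$ cubes. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of its piecewise polynomials of degree less than $r$. The function $\sum_l\phi_l^2$ does not depend on the basis, so it is at most $C\sqrt n$.

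The variable $y$ is unbiased for $\int f_0$. For $l\ge1$, the variable $y\phi_l(U_1)/\mathbb Ew_1$ is unbiased for $\int f_0\phi_l$, because $\int\phi_l=0$. Since $\mathbb Ey^2\le\sigma^2+C_{\mathcal F}^2$, the variances of these variables sum to at most $C\sqrt n$.

Using $\lfloor n/2\rfloor$ subjects, estimate each coefficient by the median of $\lceil C\log n\rceil$ group means. By the Chebyshev and Hoeffding inequalities, a variable of variance $v$ gives squared error at most $C'v\log n/n$, except with probability $n^{-2}$. Let $\tilde f$ be the resulting function and $g=f_0-\tilde f$. By (S1) and $\delta<1/2$, with probability at least $1-1/n$,

$$
\|g\|_2^2\le Cn^{-\delta},\qquad\Big(\int g\Big)^2\le\frac{C\log n}n. \tag{S4}
$$

Until the end of Step 5, we condition on a pilot satisfying (S4).

**Step 2: Tuning parameters.** We will choose integers $h$ and $M$, then $\kappa\in(0,1]$, then $T\ge1$, all independent of $n$.

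Put $\nu_0=1/(2b+1)$. Let $j_0$ be the first level with $N_j\ge n^{\nu_0}$, and $j_1$ the last with $N_j\le\kappa N_*$. Define $s_n$ and $\bar\tau_j$ by geometric interpolation:

$$
\bar\tau_j=N_{j_0}^{-b}(N_j/N_{j_0})^{s_n}=N_{j_1}^\gamma(N_j/N_{j_1})^{s_n}.
$$

Since $b\nu_0=(1-\nu_0)/2$ and $\nu-1=\theta\gamma\nu$,

$$
s_n\longrightarrow s=\frac{\gamma\nu+(1-\nu_0)/2}{\theta\gamma\nu+(1-\nu_0)}.
$$

Thus $s>1/2$ and $\theta s<1$. Also $1\le\nu<2$ and $\gamma\nu<1$, because $\gamma<1/2$. Fix $\theta'>\theta$ and $\eta>0$ with

$$
\theta's<1,\qquad\gamma\nu<1-\eta,\qquad s\eta<(s-\tfrac12)(1-\nu_0). \tag{S5}
$$

Call level $j$ coarse if $N_j\le n^{1-\eta}$, and fine otherwise. By (S5), $\nu_0<1-\eta<\nu$, so $j_0$ is coarse and $j_1$ is fine.

With $u=3/(q-p)$ and $D_j=1+\min(j-j_0,j_1-j)$, set

$$
M_j=MD_j,\qquad n_j=\Big\lfloor\frac n{8MD_j^3}\Big\rfloor,\qquad\tau_j=T\bar\tau_jD_j^{-u},\qquad A=CN_{j_1}^\gamma,
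$$

where $C$ is the constant in (S1). Each value of $D_j$ occurs at most twice, so $\sum_jM_jn_j\le n/2$. Finally, set

$$
\begin{aligned}
t_j&=\underline t,&h_j&=\lfloor c_0n_j/(2\underline tN_j)\rfloor&&\text{at coarse levels},\\
t_j&=t_*(N_j/N_{j_1})^{s_n}D_j^{-u},&h_j&=h&&\text{at fine levels}.
\end{aligned}
$$

At fine levels, $t_j\sqrt{\log n}=(N_*/N_{j_1})^\gamma\bar\tau_jD_j^{-u}$. The last condition in (S5) makes $\bar\tau_j$ at least a positive power of $n$ there, and the second gives $t_*\le n^{1-\eta}$. Hence, at fine levels,

$$
\underline t\le t_j\le t_*\le N_j,\qquad\tau_j\ge T(\kappa/2^d)^\gamma t_j\sqrt{\log n}. \tag{S6}
$$

**Step 3: One block.** Fix $x\in Q\in\mathcal D_j$ and a block at level $j$.

*Number of hits.* At a coarse level, the expected number of hits is at least $2h_j$ by (S3). At a fine level, a subject with $k\le t_j\le N_j$ eligible atoms hits $Q$ with probability $1-(1-1/N_j)^k\ge k/(2N_j)$. By (4.2), the expected number of hits is at least

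$$
\frac{n_jH(t_j)}{2N_j}\ge\frac c{M\kappa}\Big(\frac{N_{j_1}}{N_j}\Big)^{1-\theta's_n}D_j^{-3-u\theta'}\ge\frac{c'}{M\kappa}.
$$

Here we used $\theta's<1$ and $D_j\le1+j_1-j$, and $c'$ does not depend on $M$ or $\kappa$. Once $h$ and $M$ are fixed, choose $\kappa$ so that this is at least $2h$. At every level, Chebyshev's inequality then bounds the probability of fewer than $h_j$ hits by $2/h_j$.

*Conditional structure.* Condition on all masses, on which subjects hit $Q$, and on the index $k$ of each selected atom. The atoms of a hitting subject remain independent. The selected atom is uniform on $Q$, earlier atoms are uniform on $Q^c$, and later atoms are uniform on $[0,1]^d$. By (2.3),

$$
V=f_0(X)+\frac{\zeta+\varepsilon}{w_k},\qquad\zeta=\sum_{k'\ne k}w_{k'}g(U_{k'}),
$$

and $X,\zeta,\varepsilon$ are conditionally independent. Jensen's inequality and $|Q^c|\ge1/2$ bound the conditional second moment of $\zeta$ by $2\|g\|_2^2$. At coarse levels $k=1$, so its conditional mean is at most $|\int g|$ in absolute value.

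*Silence.* Let $\Phi$ be the vector of orthonormal polynomials on $Q$. It is bounded by a constant depending only on $d$ and $r$. Given at least $h_j$ hits, the matrix $\Gamma=h_j^{-1}\sum_{l\le h_j}\Phi(X_l)\Phi(X_l)^\top$ satisfies $\mathbb E\|\Gamma-I\|_F^2\le C/h_j$. The block is therefore silent with probability at most $C_0/h_j$, where $C_0$ depends only on $d$ and $r$. Take $h=\lceil2^8C_0\rceil$. At coarse levels, $C_0/h_j\le n^{-\eta/2}$.

*Bias.* A report equals $\sum_la_lV_l$, where $a_l=h_j^{-1}\Phi(x)^\top\Gamma^{-1}\Phi(X_l)$ and $|a_l|\le C/h_j$. These weights reproduce polynomials of degree less than $r$. The error of the report is therefore at most $B+|\xi|$, where

$$
B=|f_0-P_j|(x)+\frac C{h_j}\sum_l|f_0-P_j|(X_l),\qquad\xi=\sum_la_l\frac{\zeta_l+\varepsilon_l}{W_l},
$$

and $W_l\ge1/t_j$ is the mass of the selected atom. Set $B=\xi=0$ for a silent block. By Jensen's inequality and (S1),

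$$
\int\mathbb EB(x)^p\,dx\le C\|f_0-P_j\|_p^p\le CN_j^{-pb}. \tag{S7}
$$

*Noise.* Call the block *noisy* if $|\xi|>\tau_j/2$. At a coarse level, conditional independence, (S4) and $h_j\le n/\log n$ give

$$
\mathbb E\xi^2\le C\Big\{h_j^{-1}+\Big(\int g\Big)^2\Big\}\le\frac{C}{h_j}\le\frac{CMD_j^3N_j}n.
$$

Since $N_{j_0}^{-2b}\asymp N_{j_0}/n$, $s>1/2$ and $D_j\le1+j-j_0$,

$$
\mathbb P(\text{noisy})\le\frac{CM}{T^2}D_j^{3+2u}\Big(\frac{N_j}{N_{j_0}}\Big)^{1-2s_n}\le\frac{C'M}{T^2},
$$

with $C'$ independent of $T$.

At a fine level, the part of $\xi$ involving the $\varepsilon_l$ is conditionally centred Gaussian with standard deviation at most $Ct_j$. The other part has second moment at most $Ct_j^2n^{-\delta}$. By (S6), for large $T$ the block is noisy with probability at most $n^{-\delta}$.

Choosing $T$ last, we obtain these bounds for each block.

| Level | Probability silent | Probability noisy |
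|---|---|---|
| Coarse | $n^{-\eta/2}$ | $2^{-8}$ |
| Fine | $2^{-8}$ | $n^{-\delta}$ |

**Step 4: One level.** Call a level *noisy* at $x$ if at least a quarter of its blocks are noisy. If $M_j$ independent events each have probability at most $\pi$, then at least a quarter occur with probability at most $(16\pi)^{M_j/4}$. Put $\Lambda=q(s+u+1)$. We claim that for $M$ large, depending only on $d$ and the fixed exponents,

$$
\mathbb P(j\text{ silent})\le(N_j/N_{j_1})^\Lambda,\qquad\mathbb P(j\text{ noisy})\le(N_{j_0}/N_j)^\Lambda. \tag{S8}
$$

For the two table entries that are powers of $n$, the probability is at most $n^{-2\Lambda}$ for large $M$. This suffices because $N_{j_1}\le n^2$.

For the other two entries, the probability is at most $2^{-MD_j}$. We have $j_1-j_0\le C\log n$. A coarse level is at least $c\log n$ levels from $j_1$, so $D_j\ge c'(j-j_0)$. A fine level is at least $c\log n$ levels from $j_0$, so $D_j\ge c'(j_1-j)$. For large $n$, these constants do not depend on $\kappa$. This proves (S8).

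All tuning constants are now fixed. Define $\rho_j(x)=A$ if level $j$ is silent at $x$, and $\rho_j(x)=\tau_j$ otherwise. Put $\rho_{j_1+1}=A$. We have

$$
A/\tau_j\le C(N_{j_1}/N_j)^{s_n+u},\qquad N_j^{-b}/\bar\tau_j=(N_{j_0}/N_j)^{b+s_n},
$$

and $\tau_{j+1}\le C\tau_j$ for $j<j_1$. Therefore (S8) gives, for $0<v\le q$ and $j_0\le j\le j_1$,

$$
\mathbb E\rho_{j_0}^v\le C\tau_{j_0}^v,\qquad\mathbb E\rho_{j+1}^v\le C\tau_j^v,\qquad\mathbb P(j\text{ noisy})\le CN_j^{-pb}\tau_j^{-p}. \tag{S9}
$$

**Step 5: Combining the levels.** Let $\bar f$ be $f_0$ truncated to $[-A,A]$. Since $\|P_{j_1}\|_\infty\le A$,

$$
\|\bar f-f_0\|_q\le\|P_{j_1}-f_0\|_q\le CN_{j_1}^{-\delta}. \tag{S10}
$$

Fix $x$, and let $e_j$ be the distance from $f_0(x)$ to the iterate after projection onto $I_j$. Then $|\hat f-\bar f|(x)\le\min(e_{j_1},2A)$. Let $B_j$ be the largest value of $B$ among the blocks of level $j$.

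Call $j$ *bad* if $f_0(x)\notin I_j$. If $j$ is not bad, then $e_j\le e_{j-1}$ and $\min(e_j,2A)\le2\rho_j$. So if no level is bad, $|\hat f-\bar f|\le2\rho_{j_0}$.

Otherwise let $j$ be the last bad level. Then $|\hat f-\bar f|\le\min(e_j,2\rho_{j+1})$. A bad level is not silent. If it is also not noisy, more than half of its reports lie within $B_j+\tau_j/2$ of $f_0(x)$, and so does their median. Badness then forces $\tau_j<2B_j$, whence $e_j\le B_j+3\tau_j/2\le4B_j$. In every case,

$$
|\hat f-\bar f|^q\le(2\rho_{j_0})^q+\sum_{j=j_0}^{j_1}\Big\{(4B_j)^p(2\rho_{j+1})^{q-p}+1\{j\text{ noisy}\}(2\rho_{j+1})^q\Big\}.
$$

Different levels are independent given the pilot. By (S7), $\int\mathbb EB_j^p\le CD_jN_j^{-pb}$. Integrating and using (S9) and $u(q-p)=3$ gives

$$
\mathbb E\|\hat f-\bar f\|_q^q\le CN_{j_0}^{-qb}+C\sum_{j=j_0}^{j_1}D_j^{-2}N_j^{-pb}\bar\tau_j^{\,q-p}.
$$

The sequence $N_j^{-pb}\bar\tau_j^{\,q-p}$ is geometric, with end values $N_{j_0}^{-qb}$ and $N_{j_1}^{-q\delta}$. Also $\sum_jD_j^{-2}\le4$. With (S10) and $q\ge2$, the conditional risk is

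$$
\mathbb E\|\hat f-f_0\|_q^2\lesssim n^{-2b/(2b+1)}+N_*^{-2\delta}. \tag{S11}
$$

Finally, replace $\hat f$ by zero whenever $\|\hat f\|_q>2C_{\mathcal F}$. This never increases the loss, and bounds it by $9C_{\mathcal F}^2$. Failure of (S4) now contributes $O(1/n)$, so (S11) holds unconditionally.

**Step 6: Observed samples.** Let $n^2\le m<\infty$. The empirical distribution $\widehat Z$ puts masses $\hat w_k$ at the $U_k$, where $(m\hat w_k)_k$ is multinomial given $w$ and independent of the locations. After reordering its masses, $\widehat Z$ is itself a species sampling process.

By Chebyshev's inequality, $\mathbb P(\hat w_k<w_k/2\mid w)\le4/(mw_k)$. The counting function of $\widehat Z$ therefore satisfies $\widehat H(t)\ge H(t/2)/2$ for $t\le m/4$. Since $t_*\le n$, it satisfies (4.2) with $2\underline t$ in place of $\underline t$, and with constants independent of $m$. So (S11) holds under the law $\mathbb P'$ of $(\widehat Z_i,\widehat Z_if_0+\varepsilon_i)_{i\le n}$.

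Let $\mathbb P$ be the actual law of $(\widehat Z_i,y_i)_{i\le n}$. Conditioning on $(Z_i,\widehat Z_i)_{i\le n}$ gives

$$
\mathrm{KL}(\mathbb P,\mathbb P')\le\frac{n\,\mathbb E(Zf_0-\widehat Zf_0)^2}{2\sigma^2}\le\frac{n\|f_0\|_2^2}{2\sigma^2m}\le\frac Cn.
$$

Densities $\varphi,\varphi'$ of these laws satisfy $\varphi\le2\varphi'+2(\sqrt\varphi-\sqrt{\varphi'})^2$ and $\int(\sqrt\varphi-\sqrt{\varphi'})^2\le\mathrm{KL}(\mathbb P,\mathbb P')$. Because the loss is bounded, the risk under $\mathbb P$ is at most twice the risk under $\mathbb P'$ plus $C/n$. ∎

### S2.4 Bounded classes and affine estimators

*Proof of Proposition 1.* Fix a sufficiently large absolute constant $c$. Let $J(\epsilon)$ be the largest size of an $\epsilon/c$-separated subset of the class lying in an $L_2$ ball of radius $\epsilon$ centred in the class. Put $\epsilon_*=\sup\{\epsilon:n\epsilon^2\le\log J(\epsilon)\}$. For a complete, star-shaped, uniformly bounded class, [4, Theorem 3.15] states that the minimax risk for point covariates has order $\min(\epsilon_*^2,\mathrm{diam}^2)$.

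We may assume $\epsilon_*>0$. Choose $\epsilon\ge\epsilon_*/2$ with $n\epsilon^2\le\log J$, where $J=J(\epsilon)\ge2$. Shrink a corresponding separated set towards the centre of its ball by the factor $\min(1,\sigma/2)$. It stays in the class by convexity. Since $\mathbb E(Zf)^2\le\|f\|_2^2$, each resulting hypothesis has KL divergence at most $(\log J)/8$ from the centre, under every $\mathcal Z$. Fano's inequality for $J\ge3$, or Pinsker's inequality for $J=2$, gives risk $\gtrsim\epsilon_*^2$. ∎

*Proof of Proposition 2.* Take a partition with $N\asymp n^{1/(1+2\delta)}$ cubes. Let $f_0=\pm a\psi_Q$, with uniform sign and cube and $a=c_1N^\gamma$. Condition on all covariates.

The average squared $L_2$ risk of an affine estimator depends only on the first two moments of the prior. It is therefore unchanged if the coefficients of the $\psi_Q$ are replaced by independent $N(0,a^2/N)$ variables. Put $G_{QQ'}=\sum_i(Z_i\psi_Q)(Z_i\psi_{Q'})$, so that $\operatorname{tr}G\le n$. By the arithmetic–harmonic mean inequality, the Bayes risk under the Gaussian prior is

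$$
\frac{\|\psi\|_2^2}N\operatorname{tr}\Big[\Big(\frac N{a^2}I+\frac G{\sigma^2}\Big)^{-1}\Big]\ge\frac{\|\psi\|_2^2}{N/a^2+n/(N\sigma^2)}\asymp n^{-2\delta/(1+2\delta)},
$$

since $N/a^2\asymp N^{2\delta}$ when $q=2$. ∎
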